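# Rounds Versus Communication in Commitment-Based Byzantine-Resilient Distributed Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A central node must learn the results of $p$ sub-tasks. Each is replicated at $s+u$ of $n$ workers, at most $s$ workers are malicious, and the node may solve $c$ sub-tasks itself, where $\lfloor s/u\rfloor\le c<p$. Rajesh, Karamchandani and Prabhakaran save communication by downloading results from a few representatives and collecting single-bit commitments from the other workers. We determine how far this approach can go for deterministic zero-error protocols that download uncoded results from a large alphabet. For every allocation, the least possible number of downloads is exactly $p+s-c$, which corrects the bound stated in their work. When $u=\Omega(n)$, $c=O(1)$ and $p\ge n$, we find the optimal number of rounds within a constant factor, for every allocation and every download budget. In this regime the minimum budget needs $\Theta(n+p/n)$ rounds. For arbitrary $s$ and $u$, large $n$, $c\le n$ and $p\ge n^5$ divisible by $n$, we find the optimal number of rounds for the best balanced allocation within an additive constant, for all budgets of at least $(1+\varepsilon)p$.

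## I. Introduction

Replication is the standard protection for a distributed computation whose workers may return wrong answers. With $s$ Byzantine workers, majority voting needs $2s+1$ copies of each sub-task [2]. Hofmeister et al. [3] showed, for gradient coding, that $s+u$ copies suffice if the central node solves $\lfloor s/u\rfloor$ sub-tasks locally. Their approach was extended to general allocations in [4], [5].

Rajesh, Karamchandani and Prabhakaran [1] study the version in which every sub-task result must be recovered. Downloading all copies costs $p(s+u)$ symbols, so they propose a *commitment-based* protocol. A representative reports each result, and the other workers only say whether they agree. They state an overhead of $p+(\lfloor s/u\rfloor-1)u$ symbols and observe that the saving costs extra rounds. They give no converse for either quantity. Lower bounds on communication and rounds are also listed as open for the related gradient problem [5], which we do not treat.

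We prove converses for commitment-based protocols and give matching schemes.

- The minimum overhead is exactly $p+s-c$ (Theorem 1). Hence no such protocol with $\lfloor s/u\rfloor$ local computations achieves the overhead stated in [1] when $u>\sqrt s$.
- Suppose $u=\Omega(n)$, $c=O(1)$ and $p\ge n$, and the budget exceeds the minimum by $D-2\ge0$ symbols. For every allocation, the optimal number of rounds is (Theorem 2)
$$\Theta\left(\frac{p}{s+D}+\frac{\log D}{\log(1+D/s)}+\Big[\log^*n-\log^*\frac Dp\Big]_+\right).$$
- Suppose $n$ is large, $c\le n$, $p\ge n^5$ is a multiple of $n$, and the budget is $Kp$ with $K\ge1+\varepsilon$. For all $s$ and $u$, the optimal number of rounds for the best balanced allocation is (Theorem 3)
$$\log_K\frac n{n-s}+\Big[\log^*\min\{s,n-s\}-\log^*\frac{Kn}s\Big]_+\pm O_\varepsilon(1).$$

The proofs pass through a scheduling game related to the Do-All problem with crashes [6], particularly its version with perfect load balancing [7], [8]. There, a processor performs one task per step, and $n$ tasks can require $\Omega(\log n/\log\log n)$ steps; see also [9]. In our game a worker may receive any number of requests per round, only requests are charged, and the allocation restricts who can be asked. The order $\log n/\log\log n$ appears as one point of our trade-off.

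Several ingredients come from earlier work. The attack on the least-requested sub-tasks in Proposition 2 refines that of [7]. The elimination rule is from [3], [1], and limiting a liar's damage by working in batches is standard in player elimination [10]. Lemma 3 adapts the probabilistic construction of dispersers [11]. Tower-type growth in the number of requests is familiar from parallel load balancing [12].

Section II gives the model and Section III the lower bounds. Sections IV, V and VI prove the three theorems.

## II. Problem Setting

An allocation $\mathbf A\in\{0,1\}^{p\times n}$ gives each sub-task to $\rho=s+u$ workers, its *holders*, where $1\le u\le s$. It is *balanced* if all workers hold equally many sub-tasks. At most $s$ workers are malicious, and we write $h=n-s$. The true results are arbitrary symbols of a finite alphabet $\Sigma$ with $|\Sigma|\ge s+2$.

We allow the two kinds of response considered in [1]. A *round* has two steps.

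1. For each sub-task $T$, the central node chooses a possibly empty set $R_T$ of holders, the *representatives*. Each reports a value for $T$.
2. The central node collects commitments and performs local computations, in any adaptive order. A commitment says whether a holder's value for a sub-task equals a value reported for that sub-task.

Protocols are deterministic and must always recover all $p$ results. We use three worst-case figures of merit.

- **Local Computations:** at most $c$ sub-tasks are solved at the central node.
- **Communication Overhead:** at most $\kappa$ values are reported. As in [1], commitments and messages to the workers are not charged.
- **Rounds:** at most $r$ rounds are used.

We assume $\lfloor s/u\rfloor\le c<p$, although Section III needs only $c<p$. For given $c$, let $r^*(\mathbf A,\kappa)$ be the least possible $r$.

We write $\log$ for $\log_2$ and $[x]_+=\max\{x,0\}$. The number of applications of $\log$ that bring $x$ to at most $1$ is $\log^*x$. We often use $\log^*(Cx)\le\log^*x+\lceil\log C\rceil$ for $C\ge1$.

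Both our attacks and our schemes are described through the following *request game*. Initially all workers are *live* and all sub-tasks are *open*. In each round, the central node picks a set $R_T$ of live holders for each open $T$, at a cost of $|R_T|$ *requests*. The adversary then removes a set $J$ of live workers, at most $s$ over the whole game. Sub-task $T$ closes if $R_T\not\subseteq J$.

**Lemma 1.** *In step 2 of each round, the central node can eliminate workers so that:*

1. *only malicious workers are eliminated;*
2. *every report by a surviving representative is correct;*
3. *each local computation solves a different sub-task requested in that round and eliminates at least $u$ new workers.*

*Consequently, a game strategy that closes all sub-tasks with $r$ rounds and $\kappa$ requests gives a protocol with the same $r$ and $\kappa$ and at most $\lfloor s/u\rfloor$ local computations.*

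**Lemma 2.** *A protocol with parameters $(c,\kappa,r)$ gives a game strategy that makes at most $\kappa$ requests and leaves at most $c$ sub-tasks open after $r$ rounds. This holds even if every malicious worker must answer according to a fixed table of values.*

Both lemmas are proved in Appendix A.

## III. Communication Lower Bounds

Fix any allocation and any protocol with parameters $(c,\kappa,r)$. We attack the strategy supplied by Lemma 2.

**Proposition 1.** $\displaystyle \kappa\ge p-c+\max\Big\{s,\ \frac{s(p-c)}{nr}\Big\}.$

*Proof.* Call a request *spoiled* if its representative is removed in the same round. At least $p-c$ sub-tasks close, and each needs an unspoiled request.

If the adversary removes every representative, nothing closes. An adversary that does so for as long as possible therefore uses all $s$ removals and spoils at least $s$ requests.

For the second bound, consider the play without removals. Some round has at least $(p-c)/r$ requests. Removing the $s$ most loaded workers in that round spoils at least a fraction $s/n$ of them. ∎

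The next attack keeps a shrinking set of sub-tasks open.

**Proposition 2.** *For every integer $m$ with $c<m\le p$,*
$$\kappa\ \ge\ p-c-m+s\Big(\frac{m+1}{c+2}\Big)^{1/r}.$$

*Proof.* Declare $m_0=m$ sub-tasks *protected*. The other sub-tasks receive at least $p-m-c$ requests in total.

In round $i$, sort the $m_{i-1}$ protected sub-tasks by increasing number of requests. Keep the longest prefix that has at most $s/r$ requests in total, but never keep fewer than $c+1$ sub-tasks. Let $m_i$ be the number kept, and drop the rest from protection. Remove all representatives of the kept sub-tasks. If this would exceed the limit of $s$ removals, remove as many as allowed and end the attack.

The attack must end in this way, since otherwise $c+1$ sub-tasks stay open. By then, some round has called for more than $s/r$ removals, so the number kept is $c+1$. Set $m_i=c+1$ in any remaining rounds. The $s$ removals account for at least $s$ requests to kept sub-tasks.

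If a sub-task is dropped in round $i$, the prefix of length $m_i+1$ has more than $s/r$ requests. Each sub-task dropped in that round therefore has more than $s/(r(m_i+1))$ requests. Hence the original $m$ sub-tasks receive at least
$$s+\frac sr\sum_{i=1}^r\frac{m_{i-1}-m_i}{m_i+1}=\frac sr\sum_{i=1}^r\frac{m_{i-1}+1}{m_i+1}\ge s\Big(\frac{m+1}{c+2}\Big)^{1/r}$$
requests, by the AM–GM inequality. ∎

Our last attack removes workers at random. Suppose a uniformly random set of $N'$ out of $N$ workers survives. Then $t$ given workers are all removed with probability
$$q(N,N',t)=\prod_{l=0}^{t-1}\frac{N-N'-l}{N-l},$$
which we define as $0$ for $t>N-N'$. This is nondecreasing in $N$. With $\beta=N'/N$,
$$1-t\beta\le q(N,N',t)\le(1-\beta)^t.\tag{1}$$

**Proposition 3.** *Let $n\ge n_0\ge\dots\ge n_r\ge h$ be integers, and let $v_0,\dots,v_r\ge0$ satisfy*
$$t+v_i\,q(n_{i-1},n_i,t)\ge v_{i-1}\quad\text{for all }1\le i\le r\text{ and all integers }t\ge0.\tag{2}$$
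*Then $\kappa\ge v_0p-v_rc$.*

*Proof.* In round $i$, let a uniformly random set of $n_i$ live workers survive. Let $\Phi_i$ be the number of requests in the first $i$ rounds plus $v_i$ times the number of sub-tasks then open. Applying (2) to each open sub-task gives $\mathbb E\Phi_i\ge\mathbb E\Phi_{i-1}$. In the first round we also use the monotonicity of $q$ in $N$. Finally, $\Phi_0=v_0p$ and $\Phi_r\le\kappa+v_rc$. ∎

Appendix B chooses the two sequences and obtains the following.

**Corollary 1.** *Let $v>1$, let $1\le\sigma\le s$ be an integer, and put $N=h+\sigma$. Define*
$$k_1=\Big[\Big\lfloor\log_v\frac{(v-1)n}{vN}\Big\rfloor\Big]_+,\qquad k_2=\Big[\log^*\sigma-\log^*\frac{vN}\sigma-5\Big]_+.$$
*If $r\le k_1+k_2$, then $\kappa\ge vp-c\max\{v,s\}$.*

*Remark 1.* The form of the commitments is not essential. Suppose they are replaced by at most $\ell$ arbitrary one-bit answers, and malicious workers are unrestricted. Then the bounds of this section hold with $c'=c+\lfloor\ell/\log|\Sigma|\rfloor$ in place of $c$, provided $c'<p$ (Appendix A).

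## IV. Minimum Communication

**Protocol 1.** Let $d$ be the number of unsolved sub-tasks minus the number of unused local computations. Initially $d=p-c$.

1. While $d>0$, request $\min\{u,d\}$ unsolved sub-tasks, each from one live holder, using no worker twice in the round. Apply Lemma 1. A sub-task is solved if it was computed locally or its representative survived.
2. When $d=0$, compute the remaining sub-tasks locally.

Distinct representatives can be chosen greedily, because every sub-task always has at least $u$ live holders.

**Theorem 1.** *For every allocation and $\lfloor s/u\rfloor\le c<p$, the minimum overhead of a commitment-based protocol is $p+s-c$. Protocol 1 attains it in at most $s+\lceil p/u\rceil$ rounds.*

*Proof.* The lower bound is Proposition 1. By Lemma 1, step 1 uses at most $\lfloor s/u\rfloor\le c$ local computations.

Call a request *productive* if its sub-task is solved in that round without a local computation. A productive request lowers $d$ by one, and a local computation leaves $d$ unchanged. So there are exactly $p-c$ productive requests.

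In a round without local computations, each unproductive request has its own eliminated representative. In any other round, at least $u$ workers are eliminated and at most $u$ requests are made. Thus there are at most $s$ unproductive requests in all. Every round without one lowers $d$ by $u$ or to zero, which gives the bound on rounds. ∎

*Remark 2.* Proposition 3 of [1] states $\kappa\le p+(\lfloor s/u\rfloor-1)u$ for a protocol with at most $\lfloor s/u\rfloor$ local computations. This value is at most $p+s-u$, so it is unattainable when $u>\sqrt s$. When $u$ divides $s$ and $u<\sqrt s$, Protocol 1 improves on it.

The analysis in [1] lets each malicious representative spoil one sub-task. However, that protocol requests all $p$ values in its first round, so the second attack in Proposition 1 forces $\kappa\ge p-c+ps/n$.

## V. The Trade-off for Arbitrary Allocations

In this section $u\ge\gamma n$ for a fixed $\gamma\in(0,1)$, and implied constants depend only on $\gamma$.

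### A. Protocols

We give two game strategies with an integer parameter $D\ge2$. In both, $m$ denotes the current number of open sub-tasks, and play stops when $m=0$.

**Protocol 2** (for $D<2s$). Put $B=\min\{u,\lceil D/\log D\rceil\}$. In each round, choose $\min\{m,u\}$ open sub-tasks. Give each of them $t=\max\{1,\lfloor B/m\rfloor\}$ representatives, using no worker twice in the round. This is possible because at most $u$ requests are made.

**Protocol 3** (for $D\ge2s$). Put
$$g=D/s,\qquad r_0=1+\log_gs+[\log^*n-\log^*(D/p)]_+,\qquad B=\lceil D/r_0\rceil.$$

1. First for $b=D$ and then for $b=B$, repeat the following round while $m>b$. Choose $b$ open sub-tasks, and assign each in turn to its least loaded live holder.
2. Let $\tau=B/m$. While $\tau\le s$, choose representatives for all open sub-tasks by Lemma 3 below, with $t=\lceil6\tau/\gamma\rceil$.
3. Request each remaining sub-task from all its live holders.

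**Theorem 2.** *Let $\gamma n\le u\le s$ and $p\ge n$, and let $\lfloor s/u\rfloor\le c\le1/\gamma$ with $c<p$. For every allocation $\mathbf A$ and every integer $\Delta\ge0$,*
$$r^*(\mathbf A,\ p+s-c+\Delta)=\Theta\big(F(\Delta+2)\big),$$
*where*
$$F(D)=\frac p{s+D}+\frac{\log D}{\log(1+D/s)}+\Big[\log^*n-\log^*\frac Dp\Big]_+.$$

The middle term is at least $1/2$, so $F$ absorbs additive constants.

### B. Choosing Representatives

**Lemma 3.** *In any position with $m$ open sub-tasks, and for any integer $t\ge1$, there are sets $R_T$ of size at most $t$ with the following property. Every legal removal of $j$ workers leaves at most*
$$\max\{e^{1-\gamma t/2}m,\ 6j/(\gamma t)\}$$
*sub-tasks open.*

*Proof.* For each open sub-task, draw $t$ live holders uniformly and independently. If $j=0$, everything closes.

Fix a legal set $J$ of size $j\ge1$. Each sub-task has at least $u$ live holders outside $J$, so a draw lands in $J$ with probability at most $\alpha=j/(j+u)$. Since $j\le s$, we have $\alpha\le1-u/\rho\le e^{-\gamma}$. Also $1/\alpha\ge1+\gamma n/j\ge(1+n/j)^\gamma$.

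Let $z=\lceil\max\{em\alpha^{t/2},6j/(\gamma t)\}\rceil$. The probability that at least $z$ sub-tasks stay open is at most
$$\Big(\frac{em\alpha^t}z\Big)^z\le\alpha^{tz/2}\le(1+n/j)^{-3j}\le(8n/j)^{-j}.$$
There are at most $(en/j)^j$ sets of size $j$, and $\sum_{j\ge1}(e/8)^j<1$. Hence some outcome leaves at most $z-1$ sub-tasks open for every $J$. ∎

**Lemma 4.** *There is a constant $C_0\ge1$ such that, for every integer $D\ge2$, the applicable protocol closes all sub-tasks with at most $p+s+C_0D$ requests in $O(F(D))$ rounds.*

*Proof for Protocol 2.* A requested sub-task stays open only if all its representatives are removed. No worker is used twice in a round, so there are at most $s$ such requests overall.

A sub-task that closes costs one request plus $t-1$ more. The excess is zero if $m>B$ and at most $B/m$ otherwise. The total excess is therefore at most $B\sum_{l=1}^B1/l=O(D)$.

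There are at most $(p+s)/u$ rounds with $m\ge u$. Any other round requests all open sub-tasks and makes $mt\ge B/2$ requests. Either $m$ at least halves, or at least $B/4$ workers are removed. Hence the number of rounds is
$$O\Big(\frac ps+\log s+\frac sD\log D\Big).$$
For $2\le D<2s$, the last term is $\Omega(\log s)$, and it has the same order as the middle term of $F(D)$.

*Proof for Protocol 3.* With batch size $b$, no worker receives more than $\lceil b/u\rceil$ requests in a round. So at most $s\lceil b/u\rceil=O(D)$ requests fail to close their sub-task. The first pass of step 1 therefore takes $O(1+p/D)$ rounds. The second starts with at most $D$ open sub-tasks and takes $O(D/B)=O(r_0)$ rounds.

Step 2 starts with $\tau\ge\max\{1,B/p\}$, and $\tau$ never decreases. By Lemma 3, a round with $j$ removals either finishes the game or changes $\tau$ to
$$\tau'\ge\min\{\tau e^{3\tau-1},\ \tau B/j\}\ge\min\{2^\tau,\ \tau B/j\}.$$
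Each non-final round is thus of at least one of three kinds.

- We have $\tau'\ge2^\tau$. Initially $\log^*\tau\ge\log^*(D/p)-\lceil\log r_0\rceil$, so this happens $O(r_0)$ times before $\tau>s$.
- We have $j>B/\sqrt g$. This happens at most $s\sqrt g/B\le r_0$ times.
- We have $\tau'\ge\sqrt g\,\tau$. This happens at most $1+2\log_gs$ times.

Each round of step 2 makes $O(B)$ requests, and step 3 makes at most $2sm<2B$. Since $g\ge2$, we have $r_0=O(\log n)=O(D)$. Steps 2 and 3 therefore cost $O(Br_0)=O(D)$ requests. The total number of rounds is $O(p/D+r_0)=O(F(D))$. ∎

### C. Proof of Theorem 2

Put $D=\Delta+2$ and $\kappa=p+s-c+\Delta$.

*Upper bound.* If $\Delta<2C_0+c$, then $F(D)=\Omega(p/s+s)$ and Theorem 1 suffices. Otherwise, apply Lemmas 4 and 1 with $D'=\lfloor(\Delta-c)/C_0\rfloor\ge2$. The overhead is at most $\kappa$. Moreover $D'=\Theta(D)$, so $F(D')=O(F(D))$.

*Lower bound.* We show that each term of $F(D)$ is $O(r)$. Additive constants are harmless because $r\ge1$.

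For the first term, Proposition 1 gives $r\ge s(p-c)/(n(s+\Delta))$. Here $s/n\ge\gamma$ and $p-c\ge p/(c+1)$.

For the second, apply Proposition 2 with $m=\min\{p,(c+2)D\}$. Since $m+\Delta\le(c+3)D$,
$$\log\frac{m+1}{c+2}\le r\log\Big(1+\frac{m+\Delta}s\Big)\le(c+3)\,r\log(1+D/s).$$
If $m=(c+2)D$, the left side is at least $\log D$, as required. Otherwise $s<p=m<(c+2)D$. Then the left side is at least $\log\frac s{c+2}$, and $\log(1+D/s)=\Omega(1)$. The claim follows from
$$\log D\le\log\frac s{c+2}+\log(c+2)+\log(1+D/s).$$

For the third, use Corollary 1 with $\sigma=s$ and $v=\kappa/p+c=O(1+D/p)$. If $k_2>0$, then $v<s$ and
$$vp-c\max\{v,s\}=\kappa+c(p-s)>\kappa.$$
Thus in all cases $r>k_2\ge\log^*n-\log^*(D/p)-O(1)$. ∎

### D. Round and Communication Performance

The table shows the order of the optimal number of rounds when $\Delta$ symbols beyond the minimum are allowed.

| $\Delta$ | $0$ | $\sqrt n$ | $n$ | $n\log n$ | $n^{3/2}$ | $n^2$ |
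|---|---|---|---|---|---|---|
| $p=n$ | $n$ | $\sqrt n\log n$ | $\log n$ | $\log n/\log\log n$ | $1$ | $1$ |
| $p=n^2$ | $n$ | $n$ | $n$ | $n/\log n$ | $\sqrt n$ | $\log^*n$ |

For cyclic allocations with $p=\lambda n$ and $\lambda u^2\ge s$, Corollary 1 of [1] shows that $\lfloor s/u\rfloor$ local computations are necessary. With $c=\lfloor s/u\rfloor$, our protocols are then optimal in local computations too. Some other allocations permit fewer. Our lower bounds cover those smaller values of $c$, but our protocols do not aim to attain them.

## VI. A Sharp Trade-off for Many Sub-tasks

We now allow any $1\le u\le s$ with $s+u\le n$, and we let the central node design the allocation.

### A. Protocol

For integers $h\le N\le n$, define $V_1(N)=N-h+1$ and
$$V_{i+1}(N)=\min_\mu\ \max_{h\le N'\le N}\ \mathbb E_{t\sim\mu}\big[t+q(N,N',t)V_i(N')\big].\tag{3}$$
Here $\mu$ ranges over distributions on $\{0,\dots,N-h+1\}$. Let $\mu_{i+1,N}$ attain the minimum, and let $\mu_{1,N}$ be concentrated on $N-h+1$.

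**Protocol 4** (for $p=\lambda n$ and $r$ rounds).

1. Divide the sub-tasks into $\lambda$ classes of size $n$. For each class, draw a uniform ordering of the workers, and draw $t_{i,N}\sim\mu_{i,N}$ for all $i\le r$ and all $N$. All draws are independent.
2. Give the $a$-th sub-task of a class the ordering obtained by adding $a$ modulo $n$ to every worker label. Its holders are the first $\rho$ workers in that ordering.
3. When $i$ rounds and $N$ live workers remain, request each open sub-task from the first $t_{i,N}$ live workers in its ordering.

Each worker holds exactly $\lambda\rho$ sub-tasks, so the allocation is balanced. Representatives lie in the first $(n-N)+(N-h+1)=s+1$ positions, so they are holders. The last round closes every sub-task. We will fix a good outcome of the draws, which makes the protocol deterministic.

**Theorem 3.** *Fix $0<\varepsilon\le1$ and let $n$ be sufficiently large in terms of $\varepsilon$. Let $p\ge n^5$ be a multiple of $n$, let $\lfloor s/u\rfloor\le c\le n$, and let $K\ge1+\varepsilon$. Put $\sigma=\min\{s,h\}$ and*
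$$G(K)=\log_K\frac nh+\Big[\log^*\sigma-\log^*\frac{Kn}s\Big]_+.$$
*Every allocation satisfies $r^*(\mathbf A,Kp)\ge G(K)-O_\varepsilon(1)$. Some balanced allocation satisfies $r^*(\mathbf A,Kp)\le G(K)+O_\varepsilon(1)$.*

### B. The Optimal Rate

The recursion (3) gives the exact optimal overhead per sub-task as $p\to\infty$.

**Proposition 4.** *For $p=\lambda n$, let $\kappa_r$ be the least overhead of an $r$-round protocol over all balanced allocations. Then*
$$V_r(n)-\frac{cn2^n}p\ \le\ \frac{\kappa_r}p\ \le\ V_r(n)+\sqrt{\frac{n^3\ln(r+1)}\lambda}.$$

**Lemma 5.** *For every $K\ge1+\varepsilon$, there is an $r\le G(K)+O_\varepsilon(1)$ with $V_r(n)\le K$.*

The proofs are in Appendices C and D.

### C. Proof of Theorem 3

For large $n$, changing $K$ by at most $n^{-1/3}$ changes $G(K)$ by $O_\varepsilon(1)$. Indeed, the derivative of $\log_K(n/h)$ is $O_\varepsilon(\log n)$ in absolute value for $K\ge1+\varepsilon/2$, and the second term changes by at most one.

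*Upper bound.* Apply Lemma 5 to $K-n^{-1/3}\ge1+\varepsilon/2$. It gives $r\le G(K)+O_\varepsilon(1)=O_\varepsilon(\log n)$. Since $\lambda\ge n^4$, the square root in Proposition 4 is at most $n^{-1/3}$ for large $n$. Hence $\kappa_r\le Kp$.

*Lower bound.* If $K>s$, then $G(K)=O_\varepsilon(1)$ because $n/h\le s+1$. Otherwise, use Corollary 1 with $v=K+1/n$ and $\sigma=\min\{s,h\}$. We have
$$vp-c\max\{v,s\}\ge Kp+p/n-n^2>Kp,$$
so $r>k_1+k_2$. Since $N\le2h$ and $N/\sigma\le2n/s$,
$$k_1+k_2\ge G(v)-O_\varepsilon(1)\ge G(K)-O_\varepsilon(1).\qquad∎$$

## Appendix

### A. Protocols and the Request Game

*Proof of Lemma 1.* Process the requested sub-tasks one at a time. For sub-task $T$, label each live holder by its vector of commitments to the values just reported for $T$. A representative receives the label implied by its own report. The honest holders, of whom there are at least $u$, all carry the label implied by the true value.

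Eliminate every label class with fewer than $u$ members. If one class remains, it has the true label. If several remain, compute $T$ locally and eliminate those with a wrong label. This removes at least $u$ workers.

Only malicious workers are eliminated. A surviving representative has the true label and agrees with its own report, so that report is correct. To run a game strategy, take $J$ to be the set eliminated in the round. ∎

*Proof of Lemma 2.* Choose distinct symbols $0,1,e_1,\dots,e_s$. Simulate the protocol with all true results equal to $0$. Workers answer from a table that initially contains only zeros. In each round, pass to the game the requests that concern open sub-tasks and live workers.

After the game adversary moves, update the table as follows. If the $l$-th removed worker is asked in this round to report a sub-task that was open at the start of the round, set that entry to $e_l$. Then answer the round from the table.

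An update contradicts no earlier answer. While a sub-task is open, only symbols $e_{l'}$ have been reported for it, each by its own worker. So a worker whose entry changes has never reported that sub-task, and its earlier commitments on it are "no" under both entries. The simulation is therefore a valid execution with the final table fixed in advance. In particular, it makes at most $\kappa$ requests.

Suppose more than $c$ sub-tasks remain open. One of them, $T$, was not computed locally. Change its true value, and all its zero entries, to $1$. No report or commitment changes, so the protocol errs in one of the two executions. ∎

*Proof of Remark 1.* Suppose no strategy with $r$ rounds and $\kappa$ requests always leaves at most $c'$ sub-tasks open. The game is finite and has perfect information, so the adversary has a deterministic winning strategy.

Run that strategy against the protocol on each of the $|\Sigma|^p$ inputs. Removed workers report a constant, and all other answers are truthful. At most $p-c'-1$ sub-tasks close.

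The transcript branches only at the first truthful report of a sub-task, at a local computation, or at one of the $\ell$ bits. Thus there are at most $|\Sigma|^{p-c'-1+c}\,2^\ell<|\Sigma|^p$ transcripts, contradicting correctness. ∎

### B. Proof of Corollary 1

Add empty rounds so that $r=k_1+k_2$. We construct sequences satisfying (2) in two stages.

*First stage.* For $k_1$ rounds the weight stays equal to $v$. Set $n_{k_1}=N$ and $n_{i-1}=\lceil vn_i\rceil$. By (1), $q(n_{i-1},n_i,t)\ge1-t/v$, so (2) holds. Also
$$n_{i-1}+\frac1{v-1}\le v\Big(n_i+\frac1{v-1}\Big).$$
If $k_1>0$, this gives $n_0\le v^{k_1}Nv/(v-1)\le n$. If $k_1=0$, then $n_0=N\le n$.

*Second stage.* Suppose $k_2>0$, and number the remaining rounds from $1$. Put
$$\theta=N/\sigma,\qquad a=3+\log\theta,\qquad v_0=v,\qquad v_i=2^{a\,i\,v_{i-1}}.$$
In round $i$, remove $\lfloor\sigma2^{-i}\rfloor$ workers. At least $N-\sigma=h$ workers survive all rounds.

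To bound the weights, let $y_i=3a(i+1)v_i\ge9$. Then
$$y_i\le2y_{i-1}2^{y_{i-1}/3}\le2^{y_{i-1}},\qquad y_0\le9\theta v.$$
Hence $\log^*y_{k_2}\le\log^*(\theta v)+4+k_2<\log^*\sigma$, and so $v_{k_2}<\sigma$.

Since $ai\ge i+2+\log\theta$, we also have
$$v_i\ge v_{i-1}(2^{i+1}\theta)^{v_{i-1}}.\tag{4}$$
In particular, $v_{i-1}\le\sigma2^{-i-1}$ for all $i\le k_2$.

Condition (2) is immediate for $t\ge v_{i-1}$. For $t<v_{i-1}$, each factor in the product defining $q$ is at least
$$\frac{\sigma2^{-i}-t}N\ge\frac1{2^{i+1}\theta},$$
so (2) follows from (4).

The final weight is at most $\max\{v,s\}$, and Proposition 3 completes the proof. ∎

### C. Proof of Proposition 4

*Upper bound.* Fix a legal removal sequence $J_1,\dots,J_r$ and one sub-task of Protocol 4. Its ordering is uniform. Whether it is open after a given round does not depend on the relative order of the workers then live. Conditioned on being open, it therefore orders those workers uniformly. Induction on (3) shows that its expected number of requests is at most $V_r(n)$.

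No worker is asked twice for the same sub-task. The average costs of the $\lambda$ classes are thus independent variables in $[0,n]$. Put $\delta=\sqrt{n^3\ln(r+1)/\lambda}$. By Hoeffding's inequality, their mean exceeds $V_r(n)+\delta$ with probability at most
$$e^{-2\lambda\delta^2/n^2}=(r+1)^{-2n}.$$
There are at most $(r+1)^n$ removal sequences, so one outcome works for all of them. Now apply Lemma 1.

*Lower bound.* Take the strategy given by Lemma 2 for any allocation. We claim that, with $i$ rounds, $N$ live workers and $m$ open sub-tasks remaining, the adversary can force $mV_i(N)-cn2^n$ further requests.

Let $i=1$. A set of at most $N-h$ workers can equal $R_T$ for at most $c$ open sub-tasks, since the adversary could remove it. So at least $m-c2^n$ sub-tasks receive at least $N-h+1$ requests each.

For $i>1$, let $\mu$ be the empirical distribution of $\min\{|R_T|,N-h+1\}$ over open sub-tasks. The adversary takes the maximizing $N'$ in (3) and lets a uniformly random set of $N'$ workers survive. By induction the claimed number is forced in expectation, and hence for some outcome. ∎

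### D. Proof of Lemma 5

Write $x=N/h$ and $\beta=N'/N$, so that $N'/h=\beta x\ge1$. We use two choices of $\mu$ in (3).

- A Poisson variable of mean $\tau$, capped at $N-h+1$, has $\mathbb Et\le\tau$. By (1), it has $\mathbb Eq\le e^{-\tau\beta}$.
- A Bernoulli variable of mean $\tau\le1$ has $\mathbb Eq=1-\tau\beta$.

**Step 1.** *For every $M\ge16$, there is an $R\le[\log^*\sigma-\log^*M]_++3$ such that $V_R(N)\le Mx$ for all $N$.*

We start from $V_1(N)\le(\sigma+1)x$. Suppose $V_i(N)\le M'x$ for all $N$, with $M'\ge16$. Take the Poisson choice with $\tau=x\ln M'$. Then
$$V_{i+1}(N)\le x\ln M'+\max_{z\ge1}z(M')^{1-z}\le(1+\ln M')x\le x\log M'.$$
Repeat until the coefficient is at most $M$.

**Step 2.** *For all $k\ge1$ and all $N$, we have $V_{R+k-1}(N)\le(kMx)^{1/k}$.*

The case $k=1$ is Step 1. To pass from $k$ to $k+1$, put $y=((k+1)Mx)^{1/(k+1)}$, and take the Poisson choice with $\tau=y/(k+1)$. Since $\beta e^{-k\tau\beta}\le1/(ek\tau)$,
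$$V_{R+k}(N)\le\tau+\max_\beta e^{-\tau\beta}(kMx\beta)^{1/k}\le\frac y{k+1}+ye^{-1/k}\le y.$$

**Step 3.** *For all $k\ge1$ and all $N$, we have $V_{R+k}(N)\le(2Mx)^{1/k}$.*

Put $y=(2Mx)^{1/k}$. If $y\ge k$, which includes the case $k=1$, Step 2 gives
$$V_{R+k}(N)\le((k+1)Mx)^{1/(k+1)}\le(ky^k)^{1/(k+1)}\le y.$$
If $y<k$, take the Bernoulli choice with $\tau=y/k$ and use induction on $k$. With $z=\tau\beta$,
$$V_{R+k}(N)\le\frac yk+y\max_{0\le z\le1}(1-z)(kz)^{1/(k-1)}=y,$$
because the maximum is attained at $z=1/k$.

**Step 4.** Suppose first that $h/s<16/\varepsilon$. Take $M=16K$ and $k=\lceil\log_K(2Mn/h)\rceil$. Step 3 gives $V_{R+k}(n)\le K$. Here $k\le\log_K(n/h)+O_\varepsilon(1)$ and $M=\Theta_\varepsilon(Kn/s)$, so $R+k\le G(K)+O_\varepsilon(1)$.

Otherwise take $M=(K-1)h/s\ge16$, which is again $\Theta_\varepsilon(Kn/s)$. Use $t=1$ in the first round. Since $q(n,N',1)\le s/n$,
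$$V_{R+1}(n)\le1+\frac sn\cdot\frac{Mn}h=K,$$
and $R+1\le G(K)+O_\varepsilon(1)$. ∎
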